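# When is queue feedback needed in rate control? A moment criterion for one link with symmetric traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rate Control Protocol (RCP) feeds back both rate mismatch and queue size. Stability and bifurcation studies advise dropping the queue term, but do not say how much performance may be lost by ignoring the queue. We determine when that loss is bounded.

The model is a single link in slotted time, with a common feedback delay and unconstrained rate adjustments. The traffic disturbance is a linear process with known but arbitrary correlations, driven by independent copies of a symmetric variable $\varepsilon$. We show that linear feedback of the rate mismatch is within a constant factor of every protocol, for all delays and correlations, if and only if $\|\varepsilon\|_{2r}\le\alpha\|\varepsilon\|_r<\infty$ for some $\alpha$ and all $r\ge2$.

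Under this condition one explicit filter suffices. If a protocol leaves capacity $\theta$ unused, the filter leaves $K\theta$ unused, and its queue divided by $K$ is no worse for every convex increasing cost. The constant $K$ depends only on $\alpha$. If the condition fails, linear queue feedback wins by an unbounded factor, already for uncorrelated traffic and unit delay. For Gaussian traffic we also obtain the explicit factor $1+6\pi$ for linear costs, and asymptotic optimality of the mean queue at high utilization.

## 1 Introduction

A congestion controller has to keep a link busy and its queue short, using information that is one round trip old. Whatever the traffic does during that round trip cannot be corrected in time. Feedback delay therefore forces a trade-off between utilization and queueing, and a designer would like to know which measurements are needed to approach the best trade-off.

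In the Rate Control Protocol (RCP) [5, 9], routers compute a fair rate from two measurements: the rate mismatch and the queue size. Several studies favor using only the first. Without the queue term, the known conditions for local stability [9] and global stability [15] are milder. Abuthahir, Raina and Voice [1] found that linear analysis hardly separates the two designs. They then showed that the queue term makes the Hopf bifurcation sub-critical at high utilization, and recommended its removal. Buffer requirements under flow arrivals and departures are studied in [10].

The stability comparisons concern two particular deterministic laws. They leave open whether some better use of the queue could be far superior to any use of the rate mismatch. We address this by comparing linear rate feedback with all protocols, under random traffic. Linearity is what gives the question content, since a nonlinear controller can rebuild the queue from past rates. A linear one can integrate the mismatch, but it cannot tell when the buffer has emptied.

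We consider one link with an unlimited buffer, a common delay, and no bound on rate adjustments. The disturbance is a linear process with known coefficients and independent, identically distributed, symmetric innovations. In this setting Theorem 1 gives a complete criterion: the advantage of queue feedback is bounded exactly when the moments of the innovations satisfy a doubling condition. The dividing line is not the one between light and heavy tails. Weibull tails of every shape satisfy the condition, while lognormal and power-law tails do not. When the condition holds, the same filter works for every utilization and every convex increasing cost, and the constant does not depend on the delay or the correlations.

Rate control with delay has been optimized for quadratic costs and a linearized queue, for example by Altman and Başar [2]. We keep the boundary at the empty queue. The closest earlier work then concerns lost-sales inventory with a lead time, which has the same recursion but non-negative orders. Constant-factor guarantees are known there for policies that observe the inventory, such as dual balancing [13] and base stock [7]. For independent demands, base-stock policies are asymptotically optimal at high penalties [8], and constant orders at long lead times [6, 16]. Xin and Goldberg [16] list affine policies and dependent demand as open directions. These results concern linear costs, and the sign constraint prevents a direct comparison with ours. We know of no earlier guarantee for a controller that ignores the queue and is uniform in delay, correlation, utilization and cost, and of no converse.

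Several of our tools are borrowed. Lemma 1 is a convexity argument of the kind used in [16]. Cancelling the predicted disturbance is minimum-variance control [3]. The multiplier argument of Lemma 4 is related to information relaxation [4]. We also rely on moment inequalities of Latała and Strzelecka [11]. The main new step is Lemma 2, which bounds the performance of every protocol by a stopping problem in reversed time.

Section 2 describes the model and states the main theorem. Section 3 derives bounds that hold for all protocols, and Section 4 proves the theorem. Section 5 treats Gaussian traffic, Section 6 gives consequences for RCP and for networks, and Section 7 concludes.

## 2 Model Description

Time is slotted, and the round trip lasts $d\ge1$ slots. Let $\varepsilon_t$, $t\in\mathbb Z$, be independent copies of a symmetric variable $\varepsilon$ with $0<E\varepsilon^2<\infty$. We write $\|Y\|_r=(E|Y|^r)^{1/r}$. The uncontrolled fluctuation of the load is
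$$\xi_t=\sum_{i\ge0}c_i\varepsilon_{t-i},\qquad \sum_i c_i^2<\infty. \tag{1}$$
We take (1) to be the Wold representation, so that $\varepsilon_t$ is a linear function of $\xi_s$, $s\le t$. Every centered, purely non-deterministic, stationary Gaussian sequence has this form, including long-range dependent ones such as fractional Gaussian noise.

The rate mismatch, meaning the work arriving in slot $t$ minus the capacity $C$, is $z_t=\xi_t+u_t$, where $u_t$ is the control. The queue $W_t$ and the unused capacity $\ell_t\ge0$ satisfy
$$W_t=(W_{t-1}+z_t)^+=W_{t-1}+z_t+\ell_t,\qquad W_0=0. \tag{2}$$
The control may take any real value. This is the usual idealization when fluctuations are small compared with $C$.

For a process $Y_t$, put $\langle Y\rangle=\limsup_T T^{-1}\sum_{t=1}^TEY_t$. We call $\langle\ell\rangle$ the *idle rate*. The utilization is $1-\langle\ell\rangle/C$.

### 2.1 Without queue feedback

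A router that measures $z_t$ and remembers $u_t$ recovers $\xi_t$, and hence $\varepsilon_t$, by linear operations. A *linear rate controller* with headroom $\eta>0$ is
$$u_t=-\eta+\sum_{i\ge d}b_i\varepsilon_{t-i},\qquad\sum_i b_i^2<\infty.$$
Then $z_t=x_t-\eta$, where $x_t$ is stationary and centered. With $X_m=x_0+\dots+x_{1-m}$ and $X_0=0$, the queue increases in law to
$$W(\eta)=\sup_{m\ge0}(X_m-\eta m). \tag{3}$$
The idle rate is $\eta$, because $EW_T=o(T)$ by the ergodic theorem.

The *mirror controller* is the linear rate controller for which
$$x_t=\sum_{i=0}^{d-1}c_i\,(\varepsilon_{t-i}-\varepsilon_{t-2d+i}). \tag{4}$$
It cancels all the traffic that it can predict. Whatever an innovation adds during the first round trip is taken back, in reverse order, during the second.

### 2.2 With queue feedback

Let $\mathcal F_t$ be generated by $\varepsilon_s$, $s\le t$, and an independent random seed. A *protocol* is any sequence of integrable controls with $u_t$ measurable with respect to $\mathcal F_{t-d}$. It may use past queues and rates in any nonlinear, time-varying or randomized way. We consider protocols whose idle rate is positive and finite.

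For $d=1$, the simplest example is linear queue feedback with a set point $s\ge0$:
$$u_t=s-W_{t-1}. \tag{5}$$

### 2.3 Comparing the two designs

A *cost* is a convex non-decreasing function $f:[0,\infty)\to[0,\infty)$. Examples are the queue size, its higher powers and exponentials, and its excess over a threshold. A controller with queue $W'$ and unused capacity $\ell'$ *matches* a protocol *within the factor* $K\ge1$, for the cost $f$, if
$$\langle\ell'\rangle\le K\langle\ell\rangle\qquad\text{and}\qquad\langle f(W'/K)\rangle\le\langle f(W)\rangle .$$

**Theorem 1.** *For a symmetric variable $\varepsilon$ with finite positive variance, the following are equivalent.*

*(i) There is $\alpha$ such that*
$$\|\varepsilon\|_{2r}\le\alpha\|\varepsilon\|_r<\infty\qquad\text{for all }r\ge2. \tag{6}$$

*(ii) There is $K$ such that, for all coefficients $c_i$, every delay $d$, and every protocol with idle rate $\theta\in(0,\infty)$, the mirror controller with headroom $K\theta$ matches the protocol within the factor $K$ for all costs.*

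*(iii) There is $K$ such that, when $\xi_t=\varepsilon_t$ and $d=1$, the following holds. For each protocol (5) with positive idle rate and each cost, some linear rate controller matches it within the factor $K$.*

*Moreover, $K$ in (ii) can be chosen to depend only on $\alpha$, and $\alpha$ can be chosen to depend only on the $K$ in (iii).*

Clearly (ii) implies (iii). The other two implications are proved in Section 4.

## 3 Limits imposed by the feedback delay

Fix a protocol with idle rate $\theta\in(0,\infty)$. We may assume $\langle W\rangle<\infty$, as otherwise every non-constant cost has infinite average. Choose a sequence of horizons $T\to\infty$ along which $EW_T$ is bounded and
$$\Pi(w)=\lim_T\frac1T\sum_{t=1}^TE(W_t-w)^+$$
exists for all $w\ge0$. This is possible because the averages are bounded and 1-Lipschitz in $w$. Limits in $T$ below are taken along this sequence. Put $q=\Pi(0)\le\langle W\rangle$. The function $\Pi$ is non-increasing, and $\Pi(w)\ge q-w$.

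Let $k_j=c_0+\dots+c_{d-j}$ for $1\le j\le d$, and $k_j=0$ for $j>d$. The part of $\xi_{1-m}+\dots+\xi_0$ that is unknown at time $-d$ is
$$G_m=\sum_{j=1}^d(k_j-k_{j+m})\,\varepsilon_{j-d}.$$
We write $\omega_r(m)=\max_{j\le m}\|G_j\|_r$.

### 3.1 Fixed windows

**Lemma 1.** *For $1\le j\le m$ and $w\ge0$, we have $E(G_j-\theta m-w)^+\le\Pi(w)$.*

*Proof.* It suffices to treat $j=m$. For $t\ge m$ we have $W_t\ge Z_t:=z_{t-m+1}+\dots+z_t$. The variable $Z_t$ is the sum of an $\mathcal F_{t-d}$-measurable variable and an independent copy of $G_m$. Jensen's inequality gives $E(W_t-w)^+\ge\phi(EZ_t)$, where $\phi(v)=E(G_m+v-w)^+$. By (2),
$$\sum_{t=m}^TEZ_t\ge-\sum_{t<m}EW_t-m\sum_{t\le T}E\ell_t .$$
Since $\phi$ is convex and non-decreasing, averaging over $t$ gives $\Pi(w)\ge\phi(-\theta m)$. ∎

### 3.2 Windows chosen in reversed time

Lemma 1 examines one window at a time, whereas (3) is a supremum over all windows. To bound suprema we use an auxiliary family. For a constant $\bar k$, the *truncated controller* is the linear rate controller with $z_t=y_t-\eta$, where
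$$y_t=\sum_{i=0}^{d-1}c_i\varepsilon_{t-i}+(\bar k-k_1)\,\varepsilon_{t-d}.$$
Collecting coefficients gives
$$Y_m:=y_0+\dots+y_{1-m}=G_m+\sum_{j=1}^m(\bar k-k_j)\,\varepsilon_{j-d-m}. \tag{7}$$
With $z_t$ again denoting the mismatch of the fixed protocol, the key property of $y$ is
$$z_t-y_t\text{ is }\mathcal F_{t-d}\text{-measurable, and }(y_{t+1},y_{t+2},\dots)\text{ is independent of }\mathcal F_{t-d}. \tag{8}$$

**Lemma 2.** *For every $\bar k$, every $h\ge1$, and every stopping time $M\le h$ of the sequence $Y_1,Y_2,\dots$, we have $EY_M\le q+\theta h$. Consequently, for $v>0$,*
$$v\,P\Big(\max_{m\le h}|Y_m|\ge v\Big)\le2\,(q+\theta h+E|Y_h|). \tag{9}$$

*Proof.* Fix $s\ge0$. Apply the stopping rule to the increments $y_{s+h},y_{s+h-1},\dots$, read in that order, and put $\tau=s+h-M$. The event $\{\tau=t\}$ is determined by $y_{t+1},\dots,y_{s+h}$, so it is independent of $\mathcal F_{t-d}$.

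Write $Z(t)=z_{s+1}+\dots+z_t$. By (8), $Z(t)-(y_{s+1}+\dots+y_t)$ is $\mathcal F_{t-d}$-measurable, and its mean is $EZ(t)$. Also $E(y_{s+1}+\dots+y_\tau)=-EY_M$, because the sum over the whole block is centered. With $p_j=P(M=h-j)$, it follows that
$$EZ(\tau)=-EY_M+\sum_jp_j\,EZ(s+j).$$
From (2) we have $Z(s+j)\le W_{s+j}-W_s$ and $-Z(\tau)\le W_s+\ell_{s+1}+\dots+\ell_{s+h}$. Hence
$$EY_M\le\sum_jp_j\,EW_{s+j}+\sum_{j=1}^hE\ell_{s+j}.$$
Averaging over $0\le s\le T-h$ proves the first claim.

Now let $M$ be the first $m\le h$ with $Y_m\ge v$, or $h$ if there is none. Then $Y_M\ge v\,1\{\max_{m\le h}Y_m\ge v\}-|Y_h|$. Since $-Y$ has the same law as $Y$, inequality (9) follows. ∎

## 4 Performance analysis

### 4.1 Without queue feedback

We prove that (i) implies (ii). The notation $\lesssim$ hides constants that depend only on $\alpha$. We use the following result from [11].

**Result.** *Suppose that independent centered random variables satisfy (6). Let $r\ge1$, let $Y$ be a finite linear combination of them, and let $\mathcal Y$ be a countable family of such combinations. Then*
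$$\|Y\|_{2r}\lesssim\|Y\|_r, \tag{10}$$
$$\Big\|\sup_{Y\in\mathcal Y}|Y|\Big\|_r\lesssim E\sup_{Y\in\mathcal Y}|Y|+\sup_{Y\in\mathcal Y}\|Y\|_r. \tag{11}$$

In (10), the range $1\le r<2$ follows from $r=2$ by Hölder's inequality. In (11), countable families follow from finite ones by monotone convergence.

In this subsection $X_m$ refers to the mirror controller. The next lemma explains the choice (4): it is comparable with every truncated controller at once.

**Lemma 3.** *Let $h\ge1$, $r\ge1$ and $\bar k=(k_1+\dots+k_h)/h$. Then*
$$\max_{m\le h}\|Y_m\|_r\le3\omega_r(h),\qquad\max_{m\le h}\|X_m\|_r\le6\omega_r(h),\qquad E\max_{m\le h}|X_m|\le3E\max_{m\le h}|Y_m|.$$

*Proof.* For $j\le h$,
$$\bar k-k_j=\frac1h\sum_{0<|i|<h}(k_{j+i}-k_j)\,1\{1\le j+i\le h\}.$$
Insert this in (7). For fixed $i$, the resulting sum over $j$ has the law of $G_{|i|}$ with some terms deleted. Deleting independent centered terms does not increase an $L_r$ norm. The last sum in (7) therefore has norm at most $2\omega_r(h)$, which gives the first bound.

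Next, $x_t=y_t-y'_t$, where
$$y'_t=\sum_{i=0}^{d-1}c_i\varepsilon_{t-2d+i}+(\bar k-k_1)\,\varepsilon_{t-d}.$$
Replacing $\varepsilon_s$ by $\varepsilon_{-s-2d}$ shows that $(y'_t)$ has the law of $(y_{-t})$. So the sums $y'_0+\dots+y'_{1-m}$, $m\le h$, have the joint law of $Y_h-Y_{h-m}$, and each separately has the law of $Y_m$. The other two bounds follow from the triangle inequality. ∎

*Step 1: moments.* We claim that there is $A=A(\alpha)$ such that, for $r\ge1$ and $w\ge0$,
$$\Pi(w)\le2(w+\theta m)e^{-r/2}\quad\Longrightarrow\quad\|X_m\|_r\le A\,(w+\theta m). \tag{12}$$

Let $G=G_j$ with $j\le m$. The Paley–Zygmund inequality for $|G|^s$, together with (10) and symmetry, gives
$$P\big(G\ge\tfrac12\|G\|_s\big)\ge e^{-A_1s}\qquad(s\ge1),$$
where $A_1=A_1(\alpha)\ge1$. Take $s=\max\{1,r/(2A_1)\}$. A bounded number of applications of (10) gives $\|G\|_r\lesssim\|G\|_s$. Hence, for some $A_2=A_2(\alpha)$,
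$$P\big(G\ge\|G\|_r/A_2\big)\ge e^{-A_1}e^{-r/2}.$$
If $\|G\|_r>A_2(1+3e^{A_1})(w+\theta m)$, Lemma 1 would give $\Pi(w)\ge3(w+\theta m)e^{-r/2}$, contrary to the hypothesis of (12). Thus $\omega_r(m)\lesssim w+\theta m$, and Lemma 3 with $h=m$ proves the claim.

*Step 2: one block.* Put $h=\lfloor q/\theta\rfloor+1$ and $J=\theta h$, so that $q\le J\le q+\theta$. Take $\bar k$ as in Lemma 3. Lemma 1 gives $EG_j^+\le2J$ for $j\le h$. By symmetry and (10), $\omega_2(h)\lesssim J$, and so $\|Y_m\|_2\lesssim J$ for $m\le h$.

Let $Y^*=\max_{m\le h}|Y_m|$ and $B=EY^*$. If $B\ge J$, then (11) gives $\|Y^*\|_2\lesssim B$. By Paley–Zygmund, $P(Y^*\ge B/2)$ is then bounded below by a positive constant depending only on $\alpha$. Inequality (9) with $v=B/2$ yields $B\lesssim J$. This bound also holds if $B<J$.

By Lemma 3, (11) and stationarity, the block oscillations
$$O_i=\max_{m\le h}|X_{ih+m}-X_{ih}|,\qquad i\ge0,$$
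therefore satisfy $\|O_i\|_2\lesssim J$.

*Step 3: all blocks.* Define
$$U_w=\sup_{m\ge1}\frac{|X_m|}{w+\theta m}.$$
If $w\ge q/2$ and $ih<m\le(i+1)h$, then $w+\theta m\ge(i+1)J/2$. Hence
$$U_w\le\frac2J\Big(\sup_{i\ge0}\frac{O_i}{i+1}+\sup_{i\ge1}\frac{|X_{ih}|}{i}\Big).$$
The first supremum has mean at most $\big(\sum_i\|O_i\|_2^2/(i+1)^2\big)^{1/2}\lesssim J$.

For the second, put $\zeta_i=|X_{ih}|/(AiJ)$ and $r_i=2\ln(2i)\ge1$. Since $q\le J$, we may apply (12) with $w=0$ and $m=ih$, which gives $\|\zeta_i\|_{r_i}\le1$. Thus
$$E\sup_i\zeta_i\le e+\sum_iE[\zeta_i;\zeta_i>e]\le e+\sum_ie^{1-r_i}=e+\sum_i\frac{e}{4i^2}.$$
We conclude that $EU_w\lesssim1$ for all $w\ge q/2$.

*Step 4: the queue.* Let $w>0$ with $w\ge q/2$, and define $r\in[0,\infty]$ by $e^{-r/2}=\Pi(w)/(2w)$. If $1\le r<\infty$, then (12) applies to every $m$. By (11) and Step 3, $\|U_w\|_r\le A_3$, for a constant $A_3(\alpha)\ge1$ that also bounds $EU_w$. Put $K=eA_3$. Markov's inequality gives
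$$P(U_w>K)\le e^{-r}.$$
For $r<1$ the same bound follows from $EU_w\le A_3$. For $r=\infty$ it follows by applying the argument with arbitrarily large finite exponents.

By (3), the event $W(K\theta)>Kw$ implies $U_w>K$. Writing $\widehat W=W(K\theta)/K$, we obtain
$$E(\widehat W-w)^+\le\int_w^\infty\frac{\Pi(v)^2}{4v^2}\,dv\le\frac{\Pi(w)^2}{4w}\le\frac{\Pi(w)}2 .$$
If $q=0$, this gives $\widehat W=0$. If $q>0$ and $0\le w<q/2$, then
$$E(\widehat W-w)^+\le\frac q2-w+E\Big(\widehat W-\frac q2\Big)^+\le q-w\le\Pi(w).$$
So $E(\widehat W-w)^+\le\Pi(w)$ for all $w\ge0$.

Every cost can be written as $f(v)=f(0)+\int_{[0,\infty)}(v-w)^+\,\nu(dw)$ with a positive measure $\nu$. Fatou's lemma now gives
$$Ef(\widehat W)\le f(0)+\int\Pi\,d\nu\le\langle f(W)\rangle .$$
This proves (ii). ∎

### 4.2 With queue feedback

We prove that (iii) implies (i). Let $\xi_t=\varepsilon_t$ and $d=1$, and put
$$\bar F(v)=P(\varepsilon>v),\qquad\Lambda(s)=E(\varepsilon-s)^+,\qquad L(s)=2\Lambda(s)/s.$$
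The function $L$ is continuous and non-increasing on $(0,\infty)$, with limits $\infty$ and $0$.

For any linear rate controller, $x_t$ is $\varepsilon_t$ plus a function of the past. By symmetry, $P(|x_t|>2v\mid\mathcal F_{t-1})\ge\bar F(2v)$. An increment exceeding $2v$ in size forces one of the two adjacent partial sums to exceed $v$ in size. Hence
$$P\Big(\max_{m\le n}|X_m|>v\Big)\ge1-(1-\bar F(2v))^n\ge\tfrac12\min\{1,n\bar F(2v)\}.$$
Since the process $X$ is symmetric, (3) gives
$$P\big(W(\eta)>v-\eta n\big)\ge\tfrac14\min\{1,n\bar F(2v)\}. \tag{13}$$

Under the protocol (5), in contrast, $W_t=(\varepsilon_t+s)^+$. Its idle rate is $\Lambda(s)$, and its average cost for $f(w)=(w-2s)^+$ is also $\Lambda(s)$. Suppose $0<L(s)\le1/4$. By (iii), some linear rate controller has
$$\eta\le K\Lambda(s),\qquad E(W(\eta)-2Ks)^+\le K\Lambda(s).$$
Take $n=\lfloor2/L(s)\rfloor\ge1/L(s)$, so that $\eta n\le Ks$. Integrating (13) over $v\ge3Ks$ gives
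$$\int_{6Ks}^\infty\min\{1,n\bar F(w)\}\,dw\le8K\Lambda(s)\le Ks .$$
It follows that $n\bar F(8Ks)<1$, and therefore $n\Lambda(8Ks)\le8K\Lambda(s)$. Dividing by $4Ksn$, we get
$$L(8Ks)\le L(s)^2\qquad\text{whenever }L(s)\le\tfrac14. \tag{14}$$
The case $L(s)=0$ is trivial.

Given $r\ge2$, choose $s$ with $L(s)=2^{-r}$. Then $E|\varepsilon|^r\ge2s^{r-1}\Lambda(s)=(s/2)^r$, so $s\le2\|\varepsilon\|_r$. Markov's inequality gives $P(|\varepsilon|>2w)\le L(w)$. Iterating (14), we find $P(|\varepsilon|>2(8K)^js)\le2^{-r2^j}$ for $j\ge0$. By Minkowski's inequality,
$$\|\varepsilon\|_{2r}\le2s\Big(1+\sum_{j\ge0}(8K)^{j+1}\,2^{-2^{j-1}}\Big).$$
The series converges and depends only on $K$. This proves (6), and completes the proof of Theorem 1. ∎

*Example 1 (Tails).* Gaussian and bounded symmetric variables satisfy (6). So do symmetric Weibull variables with $P(|\varepsilon|>v)=\exp(-v^\beta)$, for every $\beta>0$, since $\|\varepsilon\|_r$ is of order $r^{1/\beta}$. Power-law tails violate (6). So does a lognormal variable with a random sign, for which $\|\varepsilon\|_r=e^{r/2}$.

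*Example 2 (Rare bursts).* Queue feedback can matter even for the mean queue. Let $\varepsilon=\pm1$ with probability $\delta/2$ each, and $\varepsilon=0$ otherwise. With $\xi_t=\varepsilon_t$, $d=1$ and $s=0$, the protocol (5) has idle rate and mean queue both equal to $\delta/2$. Suppose a linear rate controller matches it within the factor $K$ for $f(w)=w$. If $2K\delta\le1$, then (13) with $v=3/8$ and $n=\lfloor1/(2K\delta)\rfloor$ gives $EW(\eta)\ge1/(256K)$. Hence $K\ge(128\delta)^{-1/2}$. This bound also holds if $2K\delta>1$.

## 5 Gaussian traffic

We have not computed the constant in Theorem 1. For Gaussian traffic and the mean queue, the truncated controllers give explicit bounds. Let $\sigma^2=k_1^2+\dots+k_d^2$. For standard Gaussian $\varepsilon$, this is the variance of the error in predicting the total traffic of the next round trip.

**Theorem 2.** *Let $\varepsilon$ be standard Gaussian, let $c_i$ and $d$ be arbitrary, and consider any protocol with idle rate $\theta\in(0,\infty)$.*

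*(a) The truncated controller with $\bar k=0$ and the same idle rate $\theta$ has mean queue at most $\langle W\rangle+2\sqrt{2\pi}\,\sigma$. For fixed $c_i$ and $d$, the ratio of its mean queue to the least possible at idle rate $\theta$ tends to $1$ as $\theta\to0$.*

*(b) Let $p\ge1$ be an integer. For the truncated controller with $\bar k=(k_1+\dots+k_{2p})/(2p)$ and a suitable headroom, the value of $\langle W\rangle+p\langle\ell\rangle$ is at most $1+6\pi<20$ times that of the protocol.*

We keep the notation of Section 3. Fix $\bar k$ and $\eta>0$, and let $Q(\eta)=E\sup_{m\ge0}(Y_m-\eta m)$ be the mean queue of the truncated controller. Let $R_t$ be a path with increments $R_t-R_{t-1}=y_t+\eta$. Let $t+S_t$ be the first time at which $\min_{s\ge t}R_s$ is attained, and put $D_t=R_t-R_{t+S_t}$. Since $Y_m$ is Gaussian with variance $O(m)$, both $S_t$ and $D_t$ have finite second moments. Write $S=S_0$.

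**Lemma 4.** *We have $Q(\eta)\le q+(\theta+\eta)ES$. Moreover, with $V(n)=\max_{m\le n}\|Y_m\|_2^2$,*
$$P(j\le S<n)\le\exp\Big(-\frac{\eta^2j^2}{2V(n)}\Big),\qquad1\le j<n. \tag{15}$$

*Proof.* Put $\psi_t=S_t\wedge N-E(S\wedge N)$. By (8), $E\psi_tz_t=E\psi_ty_t$. Since $t+S_t$ is non-decreasing, $\psi_t-\psi_{t+1}\le1$. Also $-ES\le\psi_t\le N$. Summation by parts in (2) gives
$$\sum_{t\le T}\psi_tz_t\le\sum_{t<T}W_t+NW_T+ES\sum_{t\le T}\ell_t .$$
Take expectations and divide by $T$. Letting $T\to\infty$ and then $N\to\infty$ yields $E[S_0y_0]\le q+\theta\,ES$.

Next, $y_t+\eta\ge D_t-D_{t-1}$, and $S_t=S_{t-1}-1$ whenever $D_{t-1}>0$. Thus
$$S_t(y_t+\eta)\ge S_tD_t-S_{t-1}D_{t-1}+D_{t-1}.$$
By stationarity, $ED_0\le E[S_0y_0]+\eta\,ES$. A centered stationary Gaussian sequence is invariant in law under time reversal and change of sign, so $ED_0=Q(\eta)$. This proves the first claim.

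On the event $j\le S<n$, the variable
$$F=\min_{j\le s<n}R_s-\min_{0\le s<n-j}R_s$$
is non-positive. By stationarity, $EF=\eta j$. As a function of the innovations, $F$ is a minimum of maxima of differences $R_s-R_{s'}$ with $|s-s'|<n$. It is therefore $\sqrt{V(n)}$-Lipschitz. Gaussian concentration [12] gives $P(F\le EF-v)\le e^{-v^2/(2V(n))}$, which proves (15). ∎

*Proof of Theorem 2(a).* For $\bar k=0$, $y_t$ is the increment of the stationary sequence $\sum_{j\le d}k_j\varepsilon_{t+j-d}$, whose variance is $\sigma^2$. Hence $V(n)\le4\sigma^2$. Letting $n\to\infty$ in (15) and summing over $j$ gives $ES\le\sqrt{2\pi}\,\sigma/\eta$. Lemma 4 with $\eta=\theta$ gives the additive bound.

The stationary sequence contains infinitely many independent Gaussian variables of variance $\sigma^2>0$. So $Q(\theta)\to\infty$ as $\theta\to0$, and the ratio tends to $1$. ∎

*Proof of Theorem 2(b).* Put $h=2p$, $J=q+p\theta$ and $\eta=3\pi J/p$. It suffices to show that $ES\le p$, since Lemma 4 then gives $Q(\eta)+p\eta\le J+2p\eta=(1+6\pi)J$.

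Let $\bar\Phi$ be the standard normal tail and $H=-\bar\Phi'/\bar\Phi$ its hazard rate. The function $H$ is convex [14], and $H(0)^2=H'(0)=2/\pi$. Hence $(H^2)'\ge(4/\pi)(-\ln\bar\Phi)'$ on $[0,\infty)$. At the point $t_i$ where $\bar\Phi(t_i)=2^{-i-1}$, this gives $H(t_i)^2\ge(2/\pi)(1+i)$.

In Lemma 1 with $w=0$, restrict the expectation to the event $G_m>t_i\|G_m\|_2$. This gives $q\ge2^{-i-1}(\|G_m\|_2H(t_i)-\theta m)$. For $m\le2^ih$ we have $2^{-i-1}m\le p$, and so
$$\omega_2(2^ih)^2\le2\pi J^2\beta_i^2,\qquad\beta_i^2=\frac{4^i}{1+i}.$$

Define $\Delta_i\ge0$ by $2\pi J^2\Delta_i^2=\sum_{j\le2^ih}(k_j-\bar k)^2$. Grouping pairs by their distance, we get
$$\sum_{j\le h}(k_j-\bar k)^2=\frac1h\sum_{j<l\le h}(k_j-k_l)^2\le\omega_2(h)^2,$$
so $\Delta_0\le1$. Comparing $k_{j+2^ih}$ with $k_j$ gives
$$\Delta_{i+1}^2\le\Delta_i^2+(\Delta_i+\beta_i)^2 .$$
Thus $\Delta_1^2,\dots,\Delta_4^2$ are at most $5$, $18.33$, $61.8$ and $202.5$, which shows that $\Delta_i\le2\beta_i$ for $i\le4$. The bound persists by induction, because $13\beta_i^2\le4\beta_{i+1}^2$ for $i\ge4$. By (7),
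$$V(h)\le4\pi J^2,\qquad V(2^ih)\le10\pi J^2\beta_i^2 .$$

Now $\eta h=6\pi J$, so (15) gives
$$E[S;S<h]\le\frac1\eta\sqrt{\frac{\pi V(h)}2}\le\frac{\sqrt2}6h<\frac h4,$$
$$P(2^ih\le S<2^{i+1}h)\le e^{-9\pi(i+2)/20}\le4^{-i-2}.$$
Therefore $ES\le h/4+\sum_{i\ge0}2^{i+1}h\,4^{-i-2}=h/2=p$. ∎

## 6 Consequences for protocol design

### 6.1 RCP without queue feedback

RCP without the queue term, aiming at a fraction $\gamma$ of the capacity, obeys $\dot R=aR(\gamma C-y)/(\gamma C\tau)$, where $R$ is the rate, $y$ the load and $\tau$ the round-trip time [1]. Its linearization, written in slots, is
$$u_t=u_{t-1}-\frac ad\,(z_{t-d}+\eta),\qquad\eta=(1-\gamma)C. \tag{16}$$
For uncorrelated traffic, this existing law is already within a constant factor of every protocol. The range of gains below includes $a=1/e$, which gives the fastest local convergence in [1].

**Corollary 1.** *Let $\xi_t=\varepsilon_t$, where $\varepsilon$ is symmetric and satisfies (6), and let $K$ be as in Theorem 1(ii). Let $0<a\le1/e$ and $K'=2K(1+1/a)$. For every delay $d$ and every protocol with idle rate $\theta\in(0,\infty)$, the stationary controller (16) with $\eta=K'\theta$ matches the protocol within the factor $K'$ for all costs.*

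*Proof.* Let $W^{(n)}(\eta)$ denote the queue (3) for $x_t=\varepsilon_t-\varepsilon_{t-n}$. Let $n\le d$. The protocol is also admissible for the delay $n$, and the mirror controller for that delay has queue $W^{(2n)}(\eta)$. Restrict the supremum in (3) to even $m$, and condition on the innovations with even index. This shows that a conditional expectation of $W^{(2n)}(\eta)$ dominates a copy of $W^{(n)}(2\eta)$. Theorem 1 and Jensen's inequality give
$$Ef\big(W^{(n)}(2K\theta)/K\big)\le\langle f(W)\rangle,\qquad1\le n\le d. \tag{17}$$

Let $g_0=1$, $g_i=0$ for $i<0$, and $g_i=g_{i-1}-(a/d)g_{i-d}$ for $i\ge1$. By induction, $g_i\ge(1-1/d)g_{i-1}\ge0$: the earlier inequalities give $g_{i-d}\le e\,g_{i-1}$, and $ae\le1$. Hence $\lambda_n=g_{n-1}-g_n=(a/d)g_{n-d}$ is non-negative and summable. It follows that $g_i\to0$, that $\sum_n\lambda_n=1$, and that $\sum_nn\lambda_n=\sum_ig_i=d/a$.

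The stationary solution of (16) has
$$x_t=\sum_{n\ge1}\lambda_n(\varepsilon_t-\varepsilon_{t-n}).$$
Each difference $\varepsilon_t-\varepsilon_{t-n}$ telescopes into $\lceil n/d\rceil$ shifted differences of lag at most $d$. The total weight of these pieces is $\Gamma=\sum_n\lambda_n\lceil n/d\rceil\le1+1/a$. By (3), the queue with headroom $2K\theta\Gamma$ is at most the weighted sum of the queues of the pieces, each with headroom $2K\theta$. Convexity and (17) give $Ef(W(2K\theta\Gamma)/(K\Gamma))\le\langle f(W)\rangle$. The claim follows because $K'\ge2K\Gamma$. ∎

### 6.2 Several links with a common delay

Let $z_t=\xi_t+Bu_t$ be the vector of mismatches at the links of a network, where $B$ is the routing matrix and $u_t$ the vector of route controls. Each link has a queue (2). As in the fluid model of [9], queues do not reshape the traffic. Let $\xi_t$ have a vector Wold representation (1), in which the coordinates of $\varepsilon_t$ are independent copies of a symmetric variable satisfying (6).

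**Corollary 2.** *Suppose that $B$ has full row rank and all routes share the delay $d$. Consider any protocol with a positive, finite idle rate at each link. Then one centralized linear rate controller matches it at all links simultaneously, for all costs, within a factor depending only on $\alpha$.*

*Proof.* Sections 3 and 4.1 apply without change when $c_i$, $k_j$ and $\bar k$ are row vectors and $\varepsilon_t$ is a column vector. Each coordinate of $Bu_t$ is a protocol for one link, so it is matched by that link's mirror controller. A right inverse of $B$ realizes all these link controls at once. ∎

## 7 Conclusions

For one link with a common delay, unconstrained rate adjustments and symmetric linear traffic, the need for a second form of feedback is decided by the law of the traffic innovations. If their moments satisfy (6), no use of the queue improves on the mirror controller by more than a constant factor, whatever the delay, correlations, utilization or convex increasing cost. If they do not, even linear queue feedback can be better than all linear rate feedback by an unbounded factor. For uncorrelated traffic satisfying (6) and $0<a\le1/e$, linearized RCP without the queue term has a guarantee of the same kind. This supports the recommendation of [1] on grounds of performance, and identifies traffic for which ignoring the queue is costly.

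Several questions remain. The constants have not been optimized, and the mirror controller must know the traffic correlations. Our arguments do not cover asymmetric innovations, bounds on the sending rate, or flows with different delays that share one advertised rate. The network result also requires central coordination, and a decentralized version would be of particular interest.
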